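# PIECEWISE SUBMONOTONE SUBDIFFERENTIALS AND SADDLE VALUES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Spingarn's characterization of maxima of $C^1$ families is extended, in an approximate form, to saddle values. A subdifferential is called "piecewise submonotone" if the submonotonicity inequality can fail only a bounded number of times along almost straight chains of points. A locally Lipschitz function on $R^n$ is shown to have such a subdifferential if and only if, on every ball and for every $\varepsilon>0$, it is the saddle value of a finite family of functions that are linear up to an $\varepsilon$-Lipschitz term. The class contains the lower-$C^1$ functions, the locally Lipschitz definable functions, and the saddle values of compact $C^1$ families. It is closed under composition and dominated integration. An exact representation by a compact $C^1$ family always exists when $n=1$, but can fail when $n\ge2$.

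**0. Introduction.** Let $f:R^n\to R$ be locally Lipschitz, with generalized subdifferential $\partial f$ in the sense of Clarke [4]. Spingarn [21] proved that $f$ is *lower-$C^1$*, that is, locally the maximum of a compactly indexed $C^1$ family, exactly when $\partial f$ is *strictly submonotone*. This means that for each $\bar x$ and $\varepsilon>0$,
$$\langle x'-x,\,y'-y\rangle\ge-\varepsilon|x'-x|$$
whenever $x,x'$ are near $\bar x$, $y\in\partial f(x)$ and $y'\in\partial f(x')$. Refinements can be found in [5], [6], [20].

That theorem is one-sided. It does not cover $-|x|$, differences and compositions of max functions, or optimal values of convex programs. These come from saddle functions rather than from maxima. Let us call $f$ *saddle-$C^1$* if each point has a neighborhood $U$ on which
$$f(x)=\max_{s\in S}\min_{t\in T}G(x,s,t)=\min_{t\in T}\max_{s\in S}G(x,s,t),\tag{0.1}$$
where $S,T$ are compact and $G,\nabla_xG$ are jointly continuous. The value of a compact zero-sum game with $C^1$ dependence on a parameter is an example, with $S$ and $T$ the sets of mixed strategies. The second equality in (0.1) is essential. Without it, every Lipschitz function on a ball is representable, as $\max_y\min_{|p|\le L}[f(y)+\langle p,x-y\rangle]$; compare Evans [7].

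We call $f$ *approximately saddle-$C^1$* if, for every $\varepsilon>0$, each point has a neighborhood on which (0.1) holds with $G=g+r$. Here $g,\nabla_xg,r$ are jointly continuous and $r$ is $\varepsilon$-Lipschitz in $x$. The equality (0.1) is still exact; only the smoothness of $G$ is relaxed. When $T$ is a single point, this relaxation changes nothing, and one obtains just the lower-$C^1$ functions (see the end of §III).

Our purpose is to identify the property of $\partial f$ that corresponds to two players. For a unit vector $u$ and $0<\delta<1/2$, let
$$Q(u,\delta)=\{v\ne0:\ |v/|v|-u|<\delta\}.$$
A *$(u,\delta)$-chain* is a finite sequence $x_0,\dots,x_k$ with $x_i-x_{i-1}\in Q(u,\delta)$ for all $i$. A locally bounded multifunction $M:R^n\rightrightarrows R^n$ will be called *piecewise submonotone* if for each compact $C$ and $\varepsilon>0$ there are $\delta$ and $N$ with the following property. For every $u$, every $(u,\delta)$-chain in $C$, and all $y_i\in M(x_i)$, the inequality
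$$\langle x_i-x_{i-1},\,y_i-y_{i-1}\rangle\ge-\varepsilon|x_i-x_{i-1}|$$
fails for at most $N$ indices $i$.

The main result, Theorem 3.6, states that *a locally Lipschitz $f$ is approximately saddle-$C^1$ if and only if $\partial f$ is piecewise submonotone*. In that case, on any ball and for any $\varepsilon>0$, one can take $S$ and $T$ finite and $g$ linear in $x$. Thus a test carried out in one direction at a time forces $f$ to be a piecewise linear function of an almost linear map.

Basic properties of piecewise submonotone multifunctions are given in §I. In §II, the property is compared with Mifflin's semismoothness [14], verified for functions definable in o-minimal structures, and shown to pass to integrals. The main theorem is proved in §III.

In §IV we examine two ways one might hope to strengthen it. The term $r$ can be dispensed with when $n=1$, but not when $n\ge2$. We do not obtain a subdifferential characterization of the exact class for $n\ge2$. Nor can the uniform bound $N$ be replaced by the pointwise conditions studied in [21]. In the plane, the functions with submonotone subdifferential and the semismooth functions both form non-analytic sets.

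Earlier work on saddle values has mostly gone from the representation to differentiability, as in Mills [16] and Milgrom and Segal [15]. The converse results known to us treat piecewise linear functions [18], matrix games depending polynomially on one parameter [2], and positively homogeneous functions with no continuity required in the indices [9]. None of these involves a condition on $\partial f$. We borrow several devices. Counting $\varepsilon$-oscillations is standard for regulated functions of one variable [8]. Labelling points by longest chains goes back to Mirsky [17], and is applied to cones in [1]. Assembling a max-min formula from functions that separate pairs of cells follows [18]. The principal new step is Lemma 3.1.

We write $B$ for the closed unit ball, and balls are closed unless stated otherwise. For a unit vector $u$, the notation $x_k\to_ux$ means that $x_k\to x$, $x_k\neq x$, and $(x_k-x)/|x_k-x|\to u$. We use Lebourg's mean-value theorem [4, Theorem 2.3.7]: if $x\ne x'$, then $f(x')-f(x)=\langle\xi,x'-x\rangle$ for some subgradient $\xi$ at a point strictly between $x$ and $x'$.

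## I. Piecewise submonotonicity

In this section $M$ is a locally bounded multifunction. The cone $Q(u,\delta)$ is open and convex, so subsequences and small perturbations of a chain are again chains. Any two vectors in this cone have positive inner product, and each vector $v$ in it satisfies $\langle u,v\rangle\ge|v|/2$.

Given a $(u,\delta)$-chain and points $y_i\in M(x_i)$, we call the index $i$ an *$\varepsilon$-jump* if $|\langle u,y_i-y_{i-1}\rangle|>\varepsilon$. The jump is a *rise* or a *drop* according to the sign of this inner product.

**(1.1) LEMMA.** *$M$ is piecewise submonotone if and only if for each compact $C$ and $\varepsilon>0$ there are $\delta$ and $N$ such that no $(u,\delta)$-chain in $C$ has more than $N$ $\varepsilon$-jumps.*

PROOF. Let $R$ bound $M$ on $C$. Replacing the direction of $x_i-x_{i-1}$ by $u$ changes its inner product with $y_i-y_{i-1}$ by at most $2R\delta$. Since $\delta$ may be decreased freely, piecewise submonotonicity is equivalent to the stated condition for drops alone.

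It remains to bound the rises. Suppose $(u,\delta)$-chains in $C$ have at most $N$ drops exceeding $\varepsilon/2$. Cover $[-R,R]$ by $m$ intervals of length $\varepsilon/2$. Among any $J$ rises exceeding $\varepsilon$, at least $J/(2m)$ have indices of the same parity and have $\langle u,y_{i-1}\rangle$ in the same interval. The chain formed by their endpoints drops by more than $\varepsilon/2$ between any two consecutive ones. Hence $J\le2m(N+1)$. □

The proof shows that for a monotone $M$ bounded by $R$, the constants in Lemma 1.1 depend only on $R$ and $\varepsilon$.

**(1.2) PROPOSITION.** *Strictly submonotone multifunctions are piecewise submonotone. Sums and real multiples of piecewise submonotone multifunctions are piecewise submonotone.*

PROOF. Suppose $M$ is strictly submonotone. By compactness there is $\rho>0$ such that the required inequality holds for every step in $C$ of length less than $\rho$. Every other step increases $\langle u,x_i\rangle$ by at least $\rho/2$, so there are at most $2\operatorname{diam}C/\rho$ such steps. The second assertion follows from Lemma 1.1. □

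**(1.3) PROPOSITION.** *Let $M$ be piecewise submonotone, and fix $x$ and a unit vector $u$. All sequences $\langle u,y_k\rangle$ with $y_k\in M(x_k)$ and $x_k\to_ux$ converge to one and the same limit.*

PROOF. Otherwise there are two such sequences whose limits differ by more than some $\varepsilon>0$. Select points alternately from their tails, each much closer to $x$ than the preceding one. For every $\delta$, this produces $(-u,\delta)$-chains near $x$ with arbitrarily many $\varepsilon$-jumps. □

## II. Flat covers of Lipschitzian functions

From now on, $f:R^n\to R$ is locally Lipschitz and jumps refer to $M=\partial f$. The function $f$ is *semismooth* if $x_k\to_ux$ and $y_k\in\partial f(x_k)$ always imply $\langle u,y_k\rangle\to f'(x;u)$.

**(2.1) PROPOSITION.** *If $\partial f$ is piecewise submonotone, then $f$ is semismooth.*

PROOF. By the mean-value theorem, the common limit in Proposition 1.3 is also the limit of $(f(x+tu)-f(x))/t$ as $t\downarrow0$. □

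The converse fails in the plane, even when $\partial f$ is submonotone everywhere; see Theorem 4.3.

**(2.2) LEMMA.** *Let $U$ be open, and let $D$ be a subset of full measure on which $f$ is differentiable. If a $(u,\delta)$-chain in $U$ has $2k$ $\varepsilon$-jumps, there is a $(u,\delta)$-chain $a_1,b_1,\dots,a_k,b_k$ in $D$ with $|\langle u,\nabla f(b_i)-\nabla f(a_i)\rangle|>\varepsilon$ for all $i$.*

PROOF. Keep $k$ jumps whose indices have the same parity. The set $\partial f(x)$ is the convex hull of the limits of gradients at points of $D$ tending to $x$ [4, Theorem 2.5.1]. Each endpoint of a jump can therefore be moved slightly into $D$ in a way that preserves the strict inequality. □

A set $A$ will be called *$\varepsilon$-flat*, with *slope* $p$, if
$$|f(x+\lambda(x'-x))-f(x)-\lambda\langle p,x'-x\rangle|\le\varepsilon\lambda|x'-x|\qquad\forall x,x'\in A,\ \lambda\in[0,1].$$
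The segment need not lie in $A$. Subsets and closures of $\varepsilon$-flat sets are $\varepsilon$-flat.

**(2.3) LEMMA.** *Let $\partial f$ be piecewise submonotone, $C$ a ball, and $\eta>0$. The graph of $\partial f$ over $C$ has a finite partition such that any two members $(z,\zeta)$, $(z',\zeta')$ of one class satisfy $|\zeta-\zeta'|\le\eta$ and*
$$|f(z+\lambda(z'-z))-f(z)-\lambda\langle\zeta,z'-z\rangle|\le\eta\lambda|z'-z|\qquad\forall\lambda\in[0,1].\tag{2.4}$$

PROOF. Let $R$ bound $\partial f$ on $C$. Take $\delta,N$ from Lemma 1.1 for $\eta/2$, with $4R\delta\le\eta$. Choose finitely many $u$ whose cones $Q(u,\delta)$ cover $R^n\setminus\{0\}$.

For each such $u$, draw an arrow from $(z,\zeta)$ to $(z',\zeta')$ if $z'-z\in Q(u,\delta)$ and some subgradient $\xi$ at a point strictly between $z$ and $z'$ satisfies $|\langle u,\xi-\zeta\rangle|>\eta/2$. A walk along $k$ arrows, with these intermediate points inserted, is a chain with at least $k$ jumps exceeding $\eta/2$. So $k\le N$. Let $h_u(z,\zeta)$ be the length of a longest walk starting at $(z,\zeta)$. This number strictly decreases along arrows.

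Partition the graph so that on each class all the $h_u$ are constant and $\zeta$ varies by at most $\eta$. Take two members of a class with $z\ne z'$, and choose $u$ with $z'-z\in Q(u,\delta)$. There is no arrow from the first to the second. Hence every subgradient $\xi$ on the open segment satisfies
$$|\langle\xi-\zeta,z'-z\rangle|\le(\eta/2+2R\delta)|z'-z|\le\eta|z'-z|.$$
The mean-value theorem gives (2.4). □

**(2.5) THEOREM.** *The following are equivalent:*

(i) *$\partial f$ is piecewise submonotone;*

(ii) *for every $\varepsilon>0$, every ball is covered by finitely many $\varepsilon$-flat sets;*

(iii) *for every $\varepsilon>0$, every point has a neighborhood covered by finitely many $\varepsilon$-flat sets.*

PROOF. The classes of Lemma 2.3 project onto $2\eta$-flat sets, so (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii). Let $U$ be an open ball covered by closed $\varepsilon$-flat sets $A_1,\dots,A_m$ with slopes $p_1,\dots,p_m$. Let $L$ be a Lipschitz constant for $f$ on $U$. Choose $\delta$ so that $(4L+2\max|p_i|)\delta\le2\varepsilon$. We claim that a $(u,\delta)$-chain in $U$ has fewer than $2(m^2+1)$ jumps exceeding $6\varepsilon$.

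The function $f-\langle p_i,\cdot\rangle$ is $\varepsilon$-Lipschitz on $A_i$. Thus $|\nabla f-p_i|\le\varepsilon$ at each density point of $A_i$ where $f$ is differentiable, hence almost everywhere on $A_i$. If the claim were false, Lemma 2.2 and the pigeonhole principle would give a chain $a,b,a',b'$ in $U$ with
$$a,a'\in A_i,\qquad b,b'\in A_j,\qquad|\langle u,p_i-p_j\rangle|>4\varepsilon.$$
Put $\ell=|a'-b|$. The point of the segment $[a,a']$ at distance $\ell$ from $a'$ is within $2\delta\ell$ of $b$. Flatness of $A_i$, applied from the endpoint $a'$, gives
$$\left|\frac{f(a')-f(b)}{\ell}-\langle u,p_i\rangle\right|\le\varepsilon+(2L+|p_i|)\delta.$$
The segment $[b,b']$, viewed from $b$, gives the same estimate with $p_j$ in place of $p_i$. Hence $|\langle u,p_i-p_j\rangle|\le4\varepsilon$, a contradiction.

Now cover a compact set $C$ by finitely many such balls, with Lebesgue number $\rho$, and take the smallest of their $\delta$'s. Half-open slabs of width $\rho/2$ orthogonal to $u$ cut a chain in $C$ into at most $2\operatorname{diam}C/\rho+2$ consecutive blocks. Each block has diameter less than $\rho$, so it lies in one of the balls. The number of $6\varepsilon$-jumps is therefore bounded, and Lemma 1.1 applies. □

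Bolte, Daniilidis and Lewis [3] proved that locally Lipschitz definable functions are semismooth. The next proposition gives the stronger property needed here. "Definable" refers to an o-minimal expansion of the real field; semialgebraic functions are the basic example.

We use the following consequence of the $L$-regular cell decomposition [11], [12], [19]. Up to a null set, a bounded open definable subset of $R^n$, $n\ge2$, is a finite union of *bands*. In suitable orthonormal coordinates, a band has the form
$$\{(w,z):\ w\in W,\ \xi_1(w)<z<\xi_2(w)\},$$
where $W\subset R^{n-1}$ is bounded, open and definable, and $\xi_1<\xi_2$ are definable $C^1$ functions with bounded gradients. Paths related to those constructed below appear in [12] and [13].

**(2.6) PROPOSITION.** *If $f$ is locally Lipschitz and definable on each ball, then $\partial f$ is piecewise submonotone.*

PROOF. Call a set *$\eta$-straight* if any two of its points $x,x'$ are joined within it by a Lipschitz path $\gamma$ on $[0,1]$ with $|\dot\gamma-(x'-x)|\le\eta|x'-x|$ almost everywhere. We first show that, up to a null set, every bounded open definable set is a finite union of $\eta$-straight sets.

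For $n=1$ this is clear. For $n\ge2$, it suffices to treat a band. Let $R$ bound the gradients of its walls, and let $\theta>0$ be small. By subdividing $W$ and using induction, we may replace $W$ by a $\theta$-straight set on which each $\nabla\xi_i$ stays within $\theta$ of a vector $q_i\in RB$.

Take $(w_0,z_0)$ and $(w_1,z_1)$ in the band over this set, and let $\gamma$ be a path from $w_0$ to $w_1$ as in the definition. The derivative of $\xi_i\circ\gamma$ stays within $c=\theta(1+\theta+R)|w_1-w_0|$ of the constant $\langle q_i,w_1-w_0\rangle$. Put $l(\tau)=z_0+\tau(z_1-z_0)$, and let $z(\tau)$ be the median of
$$\xi_1(\gamma(\tau))+\sigma,\qquad l(\tau),\qquad\xi_2(\gamma(\tau))-\sigma.$$
For small $\sigma>0$, the path $(\gamma,z)$ joins the given points inside the band. If $l$ falls below the first of these functions anywhere, then $l-\xi_1\circ\gamma$ has derivatives of both signs. In that case $(\xi_1\circ\gamma)'$ stays within $2c$ of $z_1-z_0$. The upper wall is treated in the same way. Thus $|\dot z-(z_1-z_0)|\le2c$ almost everywhere, which proves the assertion for small $\theta$.

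Let $f$ be $L$-Lipschitz on a ball. Up to a null set, the ball is a finite union of open definable sets on each of which $f$ is $C^1$ and $\nabla f$ stays within $\eta$ of some $p\in LB$. For a path $\gamma$ in an $\eta$-straight subset of one of them,
$$|\gamma(\lambda)-x-\lambda(x'-x)|\le\eta\lambda|x'-x|,$$
$$|f(\gamma(\lambda))-f(x)-\langle p,\gamma(\lambda)-x\rangle|\le\eta(1+\eta)\lambda|x'-x|.$$
So that subset is $\eta(1+\eta+2L)$-flat. The closures of these subsets cover the ball, and Theorem 2.5 applies. □

Definability is not preserved by integration: an average of the functions $|x-\omega|$ can have infinitely many kinks. Piecewise submonotonicity is preserved.

**(2.7) PROPOSITION.** *Let $\mu$ be a $\sigma$-finite measure, and let $f(x)=\int f_\omega(x)\,d\mu(\omega)$, the integrand being integrable for every $x$. Suppose that on each ball the functions $f_\omega$ have Lipschitz constants $L(\omega)$ with $L$ integrable. If every $\partial f_\omega$ is piecewise submonotone, so is $\partial f$.*

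PROOF. By the theorems of Rademacher and Fubini, almost every $x$ is a point of differentiability of almost every $f_\omega$. At such a point, $\nabla f(x)=\int\nabla f_\omega(x)\,d\mu$.

Suppose the conclusion fails. By Lemmas 1.1 and 2.2, there are a ball and an $\varepsilon>0$ with the following property. For each $k\ge3$, the ball contains a $(u_k,1/k)$-chain $a_1,b_1,\dots,a_k,b_k$ of such points with $|\langle u_k,\nabla f(b_i)-\nabla f(a_i)\rangle|>\varepsilon$ for all $i$. Put
$$V_k(\omega)=\frac1k\sum_{i=1}^k|\langle u_k,\nabla f_\omega(b_i)-\nabla f_\omega(a_i)\rangle|.$$
Then $\int V_k\,d\mu>\varepsilon$. But $V_k$ has an integrable bound independent of $k$, and $V_k\to0$ almost everywhere by Lemma 1.1. This contradicts dominated convergence. □

## III. Saddle-$C^1$ functions

Flatness controls $f$ on segments. To construct a saddle representation, we need control on convex hulls, with an error that remains meaningful when the points lie at very different scales. The next lemma obtains this by a further finite subdivision. The idea is to record, for each point and direction, the first place where $f$ departs from its tangent, and to apply Lemma 2.3 at those places as well.

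**(3.1) LEMMA.** *Let $\partial f$ be piecewise submonotone, $C$ a ball, and $\varepsilon>0$. Then $C$ is a finite union of closed sets $A$ such that*
$$\Big|f\Big(\sum\lambda_ix_i\Big)-\sum\lambda_if(x_i)\Big|\le\varepsilon\sum\lambda_i|x_i-x|\tag{3.2}$$
*whenever $x,x_1,\dots,x_k\in A$, $\lambda_i\ge0$, and $\sum\lambda_i=1$.*

PROOF. Put $R=\operatorname{diam}C$ and $C'=C+RB$. After scaling $f$, we may assume that it is $1$-Lipschitz near $C'$. It suffices to take $\varepsilon\le1$ and prove (3.2) with $4\varepsilon$ in place of $\varepsilon$. Apply Lemma 2.3 to $C'$ with $\eta=\varepsilon^2/50$. Let $V\subset B$ be a finite $\varepsilon/4$-net of $B$, and let $X$ be the set of points of $C$ where $f$ is differentiable.

For $x\in X$, $v\in V$ and $\sigma=\pm1$, consider
$$\psi(\tau)=\sigma\big[f(x+\tau v)-f(x)-\tau\langle\nabla f(x),v\rangle\big].$$
Suppose $\psi(\tau)\ge\varepsilon\tau$ for some $\tau\in(0,R]$. Since $\psi(\tau)=o(\tau)$, there is a least such value $d>0$, and $\psi(d)=\varepsilon d$. The difference quotients of $\psi$ over $[\tau,d]$ exceed $\varepsilon$ for $0<\tau<d$. By the mean-value theorem and the closedness of $\partial f$, we may choose $\zeta\in\partial f(x+dv)$ with
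$$\sigma\langle\zeta-\nabla f(x),v\rangle\ge\varepsilon.$$
Call $(x+dv,\zeta)$ the *$(v,\sigma)$-marker* of $x$.

Partition $X$ into finitely many sets according to the following data: the class of $(x,\nabla f(x))$ and, for each $(v,\sigma)$, whether the marker exists and to which class it belongs. Let $x,x_1,\dots,x_k$ lie in one of these sets, and put
$$z=\sum\lambda_ix_i,\qquad\rho_i=|x_i-x|,\qquad t=\sum\lambda_i\rho_i.$$
We will show that
$$|f(z)-f(x)-\langle\nabla f(x),z-x\rangle|\le3\varepsilon t.$$
Together with (2.4) for the pairs $x,x_i$, this gives (3.2) with constant $3\varepsilon+\eta\le4\varepsilon$. The closures of the sets then cover $C$ and inherit the inequality.

Suppose the estimate fails, so that $0<t\le R$. Let $\sigma$ be the sign of the expression inside the absolute value. Replace $f$ by $\sigma(f-\langle\nabla f(x),\cdot\rangle)$, and transform the subgradients accordingly. This preserves the relations of Lemma 2.3. Now $f$ is $2$-Lipschitz, $\nabla f(x)=0$, and $f(z)-f(x)>3\varepsilon t$.

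The vector $v_0=(z-x)/t$ lies in $B$. Choose $v\in V$ with $|v-v_0|\le\varepsilon/4$. Then
$$f(x+tv)-f(x)>2\varepsilon t.$$
Thus $x$ has a $(v,\sigma)$-marker $(Z,\zeta)$, with $Z=x+dv$, $d<t$, and $\langle\zeta,v\rangle\ge\varepsilon$. Each $x_i$ has a marker in the same class, located at some $Z_i=x_i+d_iv$. Write
$$\Delta_i=Z_i-Z=x_i-x+(d_i-d)v.$$
We have $f(Z)-f(x)=\varepsilon d$ and $f(Z_i)-f(x_i)=\varepsilon d_i+d_i\langle\nabla f(x_i),v\rangle$. Also $|\nabla f(x_i)|\le\eta$ and $|f(x_i)-f(x)|\le\eta\rho_i$. Hence
$$|f(Z_i)-f(Z)-\varepsilon(d_i-d)|\le\eta(\rho_i+d_i).\tag{3.3}$$
Applied to the markers, (2.4) says that
$$|f(Z+\mu\Delta_i)-f(Z)-\mu\langle\zeta,\Delta_i\rangle|\le\eta\mu|\Delta_i|\qquad\forall\mu\in[0,1].\tag{3.4}$$

We first show that $d_i\le2t+5\rho_i/\varepsilon$. We may assume $d_i>t$. Take $\mu=(t-d)/(d_i-d)\in(0,1)$, so that
$$Z+\mu\Delta_i=x+tv+\mu(x_i-x).$$
Then
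$$f(Z+\mu\Delta_i)-f(Z)\ge2\varepsilon t-\varepsilon d-2\mu\rho_i\ge\mu\,[\,2\varepsilon(d_i-d)-2\rho_i\,].$$
On the other hand, $|\Delta_i|\le\rho_i+d_i$. Using (3.4) at $\mu$ and at $1$, and then (3.3), we get
$$f(Z+\mu\Delta_i)-f(Z)\le\mu\,[\,\varepsilon(d_i-d)+3\eta(\rho_i+d_i)\,].$$
Therefore $\varepsilon(d_i-d)\le2\rho_i+3\eta(\rho_i+d_i)$. Since $3\eta\le\varepsilon/2$, the asserted bound follows. In particular,
$$\sum\lambda_id_i\le7t/\varepsilon.$$

Now put $\beta=\langle\zeta,v\rangle-\varepsilon\ge0$. For every $i$ we have $|\Delta_i|\le\rho_i+d_i+t$. So (3.3), and (3.4) with $\mu=1$, give
$$\langle\zeta,x_i-x\rangle\le\beta(d-d_i)+2\eta(\rho_i+d_i+t)\le\beta t+2\eta(\rho_i+d_i+t).$$
Multiply by $\lambda_i$, sum, and divide by $t$. The result is
$$\langle\zeta,v_0\rangle\le\beta+18\eta/\varepsilon<\beta+\varepsilon/2.$$
But $|\zeta|\le2$, so $\langle\zeta,v_0\rangle\ge\langle\zeta,v\rangle-\varepsilon/2=\beta+\varepsilon/2$. This is a contradiction. □

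**(3.5) LEMMA.** *Let $f$ be $L$-Lipschitz on a ball $C$, and let $A\subset C$ be a nonempty closed set satisfying (3.2). For every $y\in C$ there is $p\in LB$ such that*
$$f(x)-f(y)\le\langle p,x-y\rangle+2\varepsilon|x-y|\qquad\forall x\in A.$$

PROOF. Let $x_*$ be a point of $A$ nearest to $y$. Then $|x-x_*|\le2|x-y|$ for all $x\in A$. For a convex combination $z=\sum\lambda_ix_i$ of points of $A$, inequality (3.2) with base point $x_*$ gives
$$\sum\lambda_i\big[f(x_i)-f(y)-2\varepsilon|x_i-y|\big]\le f(z)-f(y)\le\max_{p\in LB}\sum\lambda_i\langle p,x_i-y\rangle.$$
By the minimax theorem, a single $p\in LB$ works for $x_1,\dots,x_k$. By compactness of $LB$, a single $p$ works for all of $A$. □

**(3.6) THEOREM.** *Let $f:R^n\to R$ be locally Lipschitz. The following are equivalent:*

(i) *$\partial f$ is piecewise submonotone;*

(ii) *for every ball $C$ and $\varepsilon>0$, there are a partition $A_1,\dots,A_m$ of $C$ and vectors $p_{ij}$ such that*
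$$f(x)-f(y)\le\langle p_{ij},x-y\rangle+\varepsilon|x-y|\qquad\forall x\in A_i,\ y\in A_j;\tag{3.7}$$

(iii) *for every ball $C$ and $\varepsilon>0$, there are finitely many functions $g_{ij}=\langle p_{ij},\cdot\rangle+r_{ij}$, with each $r_{ij}$ $\varepsilon$-Lipschitz, such that*
$$f=\max_i\min_jg_{ij}=\min_j\max_ig_{ij}\quad\text{on }C;$$

(iv) *$f$ is approximately saddle-$C^1$.*

*When these conditions hold, the norms $|p_{ij}|$ in* (ii) *and* (iii) *can be bounded by the Lipschitz constant of $f$ on $C$.*

PROOF. (i) ⇒ (ii). Let $L$ be that Lipschitz constant. Cover $C$ by nonempty closed sets $E_1,\dots,E_k$ as in Lemma 3.1, using $\varepsilon/3$. For each $y\in C$ and each $\nu$, take the vector given by Lemma 3.5 for $E_\nu$. Replace it by a nearest point $p_\nu(y)$ of a fixed finite $\varepsilon/3$-net in $LB$. For $x\in C$, let $\nu(x)$ be the first index with $x\in E_{\nu(x)}$. Then
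$$f(x)-f(y)\le\langle p_{\nu(x)}(y),x-y\rangle+\varepsilon|x-y|\qquad\forall x,y\in C.$$
Partition $C$ according to the finitely many values of $(\nu,p_1,\dots,p_k)$.

(ii) ⇒ (iii). Discard empty cells and define
$$g_{ij}(z)=\sup_{x\in A_i}\big[f(x)+\langle p_{ij},z-x\rangle-\varepsilon|z-x|\big].$$
This function has the required form. It satisfies $g_{ij}\ge f$ on $A_i$ and, by (3.7), $g_{ij}\le f$ on $A_j$. For $z\in A_k$ we therefore have
$$\max_i\min_jg_{ij}(z)\ge\min_jg_{kj}(z)\ge f(z)\ge\max_ig_{ik}(z)\ge\min_j\max_ig_{ij}(z).$$
The first term never exceeds the last, so equality holds throughout.

(iii) ⇒ (iv) is immediate.

(iv) ⇒ (i). Fix $\bar x$ and $\varepsilon$, and take a representation (0.1) with $G=g+r$. Call $s$ *optimal at $x$* if $\min_tG(x,s,t)=f(x)$. Call $t$ *optimal at $y$* if $\max_sG(y,s,t)=f(y)$. For such $s$ and $t$ we have the inequality familiar from envelope theorems [15]:
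$$f(x)-f(y)\le G(x,s,t)-G(y,s,t).\tag{3.8}$$

Put $P(s,t)=\nabla_xg(\bar x,s,t)$. By compactness, we can shrink $U$ to a ball about $\bar x$ on which $\nabla_xg(\cdot,s,t)$ stays within $\varepsilon$ of $P(s,t)$ for all $s,t$. We can also partition $S$ and $T$ into finitely many cells so that $P$ varies by at most $\varepsilon$ on each product of cells. Choose optimal $s(x),t(x)$ for each $x\in U$, and partition $U$ according to the cells containing them. By (3.8), this partition satisfies (3.7) with $3\varepsilon$ in place of $\varepsilon$.

We check that each cell $A_i$ of this partition is $9\varepsilon$-flat. Let $x,x'\in A_i$ be distinct, let $w$ be the direction of $x'-x$, and let $z\in A_j$ lie strictly between them. Write
$$\alpha=\frac{f(z)-f(x)}{|z-x|},\qquad\alpha'=\frac{f(x')-f(z)}{|x'-z|}.$$
The inequalities for the pairs $(z,x)$ and $(z,x')$ give
$$\alpha-3\varepsilon\le\langle p_{ji},w\rangle\le\alpha'+3\varepsilon.$$
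Those for $(x',z)$ and $(x,z)$ give
$$\alpha'-3\varepsilon\le\langle p_{ij},w\rangle\le\alpha+3\varepsilon.$$
Thus $|\alpha-\alpha'|\le6\varepsilon$. The difference quotient from $x$ to $x'$ is a convex combination of $\alpha$ and $\alpha'$, and it lies within $3\varepsilon$ of $\langle p_{ii},w\rangle$. Hence $|\alpha-\langle p_{ii},w\rangle|\le9\varepsilon$. Theorem 2.5 now yields (i). □

**(3.9) COROLLARY.** *If $h:R^m\to R$ and $f_1,\dots,f_m:R^n\to R$ are locally Lipschitz with piecewise submonotone subdifferentials, then so is $h(f_1,\dots,f_m)$.*

PROOF. Put $F=(f_1,\dots,f_m)$, and fix a ball $C$ and $\varepsilon>0$. Apply Theorem 3.6(ii) to each $f_k$ on $C$, and to $h$ on a ball containing $F(C)$. Denote the resulting vectors for a pair $(x,y)$ by $p^k(x,y)$, and those for $(F(x),F(y))$ by $q(x,y)$. We may assume $|q|\le L_h$, the Lipschitz constant of $h$ on that ball. Let $L_F$ be that of $F$ on $C$. Writing $q_k=q_k^+-q_k^-$ for the components of $q(x,y)$, we obtain
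$$h(F(x))-h(F(y))\le\Big\langle\sum_k\big[q_k^+p^k(x,y)-q_k^-p^k(y,x)\big],\,x-y\Big\rangle+\varepsilon(mL_h+L_F)|x-y|.$$
The vector on the right depends only on the cells containing $x$ and $y$ in a finite partition of $C$. So (ii) holds for $h\circ F$. □

**(3.10) COROLLARY.** *Start with lower-$C^1$ functions, saddle-$C^1$ functions, and locally Lipschitz definable functions. Any function obtained from these by finitely many compositions, and integrations as in Proposition 2.7, is semismooth and has the representations in Theorem 3.6(iii).*

PROOF. Lower-$C^1$ functions are saddle-$C^1$, and saddle-$C^1$ functions are locally Lipschitz by (3.8). Combine Theorem 3.6, Corollary 3.9, and Propositions 2.1, 2.6 and 2.7. □

Finally, consider the one-player case. Suppose $f$ is approximately saddle-$C^1$ with $T$ always a single point. Near $\bar x$, inequality (3.8) gives
$$f(y)-f(x)\ge\langle P(s(x)),y-x\rangle-2\varepsilon|y-x|.$$
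At a point of differentiability this forces $|\nabla f(x)-P(s(x))|\le2\varepsilon$. Passing to limits and convex combinations, we get
$$f(y)-f(x)\ge\langle\zeta,y-x\rangle-4\varepsilon|y-x|\qquad\forall\zeta\in\partial f(x).$$
Interchanging $x$ and $y$ and adding shows that $\partial f$ is strictly submonotone. So $f$ is lower-$C^1$ by [21, Theorem 3.9].

## IV. Limits of the representation

With one player, then, approximate and exact representations are equivalent. With two players, this remains true only on the line.

**(4.1) THEOREM.** *For a locally Lipschitz $f:R\to R$, the following are equivalent: $f$ is saddle-$C^1$; $\partial f$ is piecewise submonotone; $f$ is semismooth.*

PROOF. It remains to show that a semismooth $f$ is saddle-$C^1$. Any selection of $\partial f$ has one-sided limits everywhere. On an interval $[-R,R]$, it is therefore a uniform limit of step functions. Integrating, we can write $f=f(0)+\sum f_k$ on this interval, where the $f_k$ are piecewise linear, vanish at $0$, and have summable Lipschitz constants $L_k$.

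Number the intervals of linearity of $f_k$ from left to right. Then (3.7) holds for $f_k$ with $\varepsilon=0$ if we take $p_{ij}=L_k$ for $i>j$, $p_{ij}=-L_k$ for $i<j$, and $p_{ii}$ equal to the slope on the $i$th interval. The proof of (ii) ⇒ (iii) represents $f_k$ as the saddle value of a finite family of affine functions. These have slopes bounded by $L_k$ and values bounded by $3RL_k$.

Add these families, taking $S$ and $T$ to be the products of the finite index sets. The sum and its derivative converge uniformly, and a sequence of saddle points of the summands is a saddle point of the sum. □

**(4.2) THEOREM.** *For every $n\ge2$, there is a Lipschitz function on $R^n$ whose subdifferential is piecewise submonotone but which is not saddle-$C^1$.*

PROOF. By Corollary 3.9 and restriction to a plane, it suffices to take $n=2$. For $k\ge2$, let $r_k=2^{-k^2}$. Let $(\theta_k)$ run through $1,1/2,1/3,\dots$, taking each value infinitely often. Put
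$$N_k(a,b)=r_k|a-r_k|+|b-\theta_ka|,\qquad f_k=\max\{r_k^3,N_k\}-N_k,\qquad f=\sum f_k.$$
The support $D_k$ of $f_k$ satisfies $|a-r_k|\le r_k^2$ and $|b-\theta_ka|\le r_k^3$. These supports are disjoint and converge to $0$, and $f$ is $2$-Lipschitz.

We first show that $\partial f$ is piecewise submonotone. Fix $\varepsilon>0$. With $\nu_k=(-\theta_k,1)$, every subgradient $y$ of $f_k$ satisfies
$$|\langle u,y\rangle|\le|\langle u,\nu_k\rangle|+r_k.$$
For $l>k$, the direction from any point of $D_l$ to any point of $D_k$ approaches that of $(1,\theta_k)$ as $k\to\infty$, uniformly in $l$. That direction is orthogonal to $\nu_k$. So we can fix $k_0$ such that, for all sufficiently small $\delta$, the following holds. If a $(u,\delta)$-chain meets $D_k$ and $D_l$ with $l>k\ge k_0$, then $|\langle u,y\rangle|\le\varepsilon/4$ for all subgradients $y$ of $f_k$.

Given a chain, let $F$ be the sum of the $f_k$ with $k<k_0$, together with the $f_l$ of largest index $l\ge k_0$ whose support the chain meets, if there is one. At each point of the chain other than $0$, either $\partial f=\partial F$, or $\partial F=\{0\}$ and $|\langle u,y\rangle|\le\varepsilon/4$ for all $y\in\partial f$. Apart from at most two steps, every $\varepsilon$-jump for $f$ thus gives an $\varepsilon/2$-jump for $F$. But $F$ is a difference of two convex functions with Lipschitz constants at most $2k_0$. The remark after Lemma 1.1 bounds the number of its jumps uniformly, once $\delta$ is small.

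Now suppose (0.1) holds near $0$ with $G$ and $\nabla_xG$ continuous. Write $P=(P_1,P_2)=\nabla_xG(0,\cdot,\cdot)$. By (3.8), if $s$ is optimal at $x$ and $t$ is optimal at $y$, then
$$f(x)-f(y)\le\langle P(s,t),x-y\rangle+o(|x-y|)$$
as $x,y\to0$, uniformly in $s$ and $t$.

Let $c_k=(r_k,\theta_kr_k)$ and $c_k'=c_k-(0,r_k^3)$. Then $f(c_k)=r_k^3$ and $f(c_k')=f(0)=0$. Choose an optimal $s$ at each $c_k$ and an optimal $t$ at each $c'_k$. Let $(s_j,t_j)$ be a cluster point of these pairs along the indices with $\theta_k=1/j$. By continuity, $s_j$ and $t_j$ are optimal at $0$. Apply the displayed inequality to the pairs $(c_k,c_k')$, $(c_k,0)$ and $(0,c_k')$, and pass to cluster points. For all $i,j$ this gives
$$P_2(s_i,t_i)\ge1,\qquad\langle P(s_j,t_i),(1,1/j)\rangle\ge0,\qquad\langle P(s_j,t_i),(1,1/i)\rangle\le0.$$
The last two inequalities imply $P_2(s_j,t_i)\le0$ whenever $j>i$. So the functions $P_2(s_j,\cdot)$ are at mutual uniform distance at least $1$. This is impossible, since $s\mapsto P_2(s,\cdot)$ maps the compact space $S$ continuously into $C(T)$. □

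Spingarn [21] also studied the pointwise property of *submonotonicity*, in which one of the two points in the defining inequality is held fixed. We use two of his results. First, $\partial f$ is submonotone at $x$ if and only if every limit of subgradients along a sequence $x_k\to_ux$ maximizes $\langle u,\cdot\rangle$ over $\partial f(x)$ [21, Theorem 1.1]. Second, submonotonicity implies semismoothness [21, Proposition 2.3].

One might ask for a representation theorem for these pointwise classes. Suppose the admissible families in such a theorem form a Borel subset of a Polish space and determine $f$ in a Borel way. Then the functions represented form an analytic set. Our last result excludes this. Its proof follows the pattern of Mazurkiewicz's theorem on differentiable functions [10, §33].

**(4.3) THEOREM.** *Let $\mathcal F\subset C(R^2)$ consist of semismooth functions and contain every locally Lipschitz function whose subdifferential is submonotone everywhere. Then $\mathcal F$ is not analytic for the topology of locally uniform convergence. Moreover, some member of $\mathcal F$ has a subdifferential that is not piecewise submonotone.*

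PROOF. For finite sequences $\sigma$ of positive integers, choose closed intervals $I_\sigma$, with centers $c_\sigma$ and lengths $\ell_\sigma\le1$, as follows. The intervals $I_{\sigma k}$, $k=1,2,\dots$, are disjoint, lie in the interior of $I_\sigma$, and converge to its left endpoint $e_\sigma$, with
$$\ell_{\sigma k}/\operatorname{dist}(e_\sigma,I_{\sigma k})\to0.$$
In addition, the lengths of any two distinct intervals differ by a factor of at least $4$.

Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Choose smooth functions $\psi_\sigma$ supported in $[1,2]$, with $|\psi_\sigma|\le\ell_\sigma$, $\psi_\sigma'\le\ell_\sigma$, and $\min\psi_\sigma'=-1$. For a tree $\mathcal T$ of finite sequences, put
$$f_{\mathcal T}(a,b)=|b|+\sum_{\sigma\in\mathcal T}\ell_\sigma\,\chi\Big(\frac{a-c_\sigma}{\ell_\sigma}\Big)\psi_\sigma\Big(\frac b{\ell_\sigma}\Big).$$
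The summands are supported in disjoint horizontal strips. The function $f_{\mathcal T}$ is Lipschitz, is smooth off the axis $b=0$, and has subdifferential $\{0\}\times[-1,1]$ at each point of that axis. It depends continuously on $\mathcal T$.

Suppose $\mathcal T$ has an infinite branch, and let $a$ be the common point of the corresponding intervals. On the vertical ray above $(a,0)$, the vertical derivative takes both values $0$ and $1$ arbitrarily near the axis. So $f_{\mathcal T}$ is not semismooth.

Suppose instead that $\mathcal T$ has no infinite branch, and fix $a\in R$ and $K>0$. We claim that only finitely many $\tau\in\mathcal T$ satisfy $\operatorname{dist}(a,I_\tau)\le K\ell_\tau$. This is clear if $a\notin I_\emptyset$. Otherwise, only finitely many $\sigma\in\mathcal T$ have $a\in I_\sigma$. Every other $\tau\in\mathcal T$ extends some $\sigma k$, with $\sigma$ one of these and $a\notin I_{\sigma k}$. Since $\ell_{\sigma k}/\operatorname{dist}(a,I_{\sigma k})\to0$, only finitely many $k$ can contribute. For each of them, $\ell_\tau$ must exceed a fixed positive number, which leaves finitely many $\tau$.

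It follows that a sequence converging to $(a,0)$ in a nonhorizontal direction eventually avoids the supports of all the summands. Spingarn's criterion therefore holds in those directions. In horizontal directions it holds automatically. Thus $\partial f_{\mathcal T}$ is submonotone everywhere.

We have shown that $f_{\mathcal T}\in\mathcal F$ exactly when $\mathcal T$ has no infinite branch. The set of such trees is not analytic [10, §27], so neither is $\mathcal F$. Finally, take a tree with no infinite branch but with arbitrarily long members. Vertical chains above its intervals then have arbitrarily many $1/2$-jumps within a fixed compact set, so $\partial f_{\mathcal T}$ is not piecewise submonotone. □

## References

1. G. Alberti, M. Csörnyei and D. Preiss, *Structure of null sets in the plane and applications*, European Congress of Mathematics, Eur. Math. Soc., Zürich, 2005, 3–22.
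2. G. Ashkenazi-Golan, E. Solan and A. Zseleva, *Characterizing the value functions of polynomial games*, arXiv:1910.06798.
3. J. Bolte, A. Daniilidis and A. Lewis, *Tame functions are semismooth*, Math. Program. **117** (2009), 5–19.
4. F. H. Clarke, *Optimization and nonsmooth analysis*, Wiley, New York, 1983.
5. A. Daniilidis and P. Georgiev, *Approximate convexity and submonotonicity*, J. Math. Anal. Appl. **291** (2004), 292–301.
6. A. Daniilidis and J. Malick, *Filling the gap between lower-$C^1$ and lower-$C^2$ functions*, J. Convex Anal. **12** (2005), 315–329.
7. L. C. Evans, *Some min-max methods for the Hamilton–Jacobi equation*, Indiana Univ. Math. J. **33** (1984), 31–50.
8. D. Fraňková, *Regulated functions*, Math. Bohem. **116** (1991), 20–59.
9. V. V. Gorokhovik and M. Trafimovich, *Saddle representations of positively homogeneous functions by linear functions*, Optim. Lett. **12** (2018), 1971–1980.
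10. A. S. Kechris, *Classical descriptive set theory*, Springer, New York, 1995.
11. K. Kurdyka, *On a subanalytic stratification satisfying a Whitney property with exponent 1*, Lecture Notes in Math., vol. 1524, Springer, 1992, 316–322.
12. K. Kurdyka and A. Parusiński, *Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture*, Adv. Stud. Pure Math. **43** (2006), 137–177.
13. A. S. Lewis, A. Nicolae and T. Tian, *Local geometry of feasible regions via smooth paths*, arXiv:2408.06984.
14. R. Mifflin, *Semismooth and semiconvex functions in constrained optimization*, SIAM J. Control Optim. **15** (1977), 959–972.
15. P. Milgrom and I. Segal, *Envelope theorems for arbitrary choice sets*, Econometrica **70** (2002), 583–601.
16. H. D. Mills, *Marginal values of matrix games and linear programs*, Ann. of Math. Studies, no. 38, Princeton Univ. Press, 1956, 183–193.
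17. L. Mirsky, *A dual of Dilworth's decomposition theorem*, Amer. Math. Monthly **78** (1971), 876–877.
18. S. Ovchinnikov, *Max-min representation of piecewise linear functions*, Beiträge Algebra Geom. **43** (2002), 297–302.
19. W. Pawłucki, *Lipschitz cell decomposition in o-minimal structures. I*, Illinois J. Math. **52** (2008), 1045–1063.
20. R. T. Rockafellar, *Favorable classes of Lipschitz continuous functions in subgradient optimization*, IIASA Working Paper WP-81-001, 1981.
21. J. E. Spingarn, *Submonotone subdifferentials of Lipschitz functions*, Trans. Amer. Math. Soc. **264** (1981), 77–89.
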